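# Vaccine Effects in the Naturally Infected When Infections Are Rare and Clustered

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an exclusion restriction, the effect of a vaccine on a post-infection outcome in the Naturally Infected equals the marginal effect divided by the attack rate. With $n$ participants, of whom $M$ are Naturally Infected, the usual estimator has error of order $\sqrt n/M$. We ask whether infections among placebo recipients reveal enough about their vaccinated neighbors to remove the dependence on $n$. Under 1:1 coin-flip randomization they do, except for *lone* cases, who have no Naturally Infected neighbor. The estimator keeps an uninfected participant, with weight two, exactly when an odd number of that participant's placebo neighbors were infected. With clusters of size $k$ and $L$ lone cases protected by the vaccine, it estimates bounds of width $L/M$ with error of order $\sqrt{k/M}$, whatever the value of $n$. When infection is sufficiently rare, no design or estimator improves on this width or this rate. We also characterize the within-cluster designs under which such estimation is possible. Blocking with $r\le k-2$ placebo recipients per cluster leaves an irreducible error that is exponential in $-r^2/k$. Under 2:1 allocation, the exponent of the rate falls from $1/2$ to $1/4$ once clusters have logarithmic size. None of these results uses principal ignorability or a measurement of exposure.

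## 1 Introduction

A vaccine that prevents an infection also prevents some of its consequences, such as antibiotic use or hospitalization. These outcomes have other causes too, so they occur throughout a trial population. Codi et al. (2026) proposed to measure the effect on them in the *Naturally Infected*, the participants who would be infected without vaccine.

They gave three routes to this effect. Trimming bounds need few assumptions but are usually wide. Partial principal ignorability gives precise estimates, but it requires measured covariates to explain any difference in mean outcome between vaccinees who were protected and vaccinees who were never going to be infected. An exclusion restriction is often easier to defend. Its estimator, however, carries the noise of every participant, and in their simulations it had essentially the power of the marginal comparison. They concluded that ignorability will probably be needed in applications. They also showed that the Naturally Infected can be described as the participants who meet a sufficient exposure, which trials rarely measure.

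That analysis treats participants as independent, but exposure is often shared. Members of a household drink the same water, and neighbors meet the same mosquitoes. Every infected placebo recipient is therefore evidence about the exposure of those nearby. We ask whether this evidence can make the precision of an exclusion-restriction analysis depend on the number of cases alone.

The obvious approach is to discard clusters in which no infection was observed. This is biased, because a cluster also looks unexposed when all of its Naturally Infected members were vaccinated and protected. Related proposals for noncompliance accept such a bias in return for lower variance (Pashley et al., 2024).

We show that a weight based on parity removes the bias exactly for every case that has a Naturally Infected neighbor. The remaining cases give bounds, which are sharp when infection is rare. We then determine the minimax error over all designs and estimators, and show that 1:1 coin flips attain it. Finally, we show that two routine design choices, blocking and allocating more participants to vaccine, can destroy consistency or slow the rate.

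## 2 Background

A trial enrolls $n$ participants. Participant $i$ has vaccine assignment $Z_i\in\{0,1\}$, infection status $S_i\in\{0,1\}$, and an outcome $Y_i\in[0,1]$ that is defined with or without infection. We treat potential outcomes as fixed and call their collection the *population*.

**Assumption 1.** *No interference and consistency.* $S_i=S_i(Z_i)$ and $Y_i=Y_i(Z_i)$.

**Assumption 2.** *Monotonicity.* $S_i(1)\le S_i(0)$.

**Assumption 3.** *Exclusion restriction.* If $S_i(0)=0$, then $Y_i(1)=Y_i(0)$.

**Assumption 4.** *Randomization.* The vector $(Z_1,\dots,Z_n)$ is drawn from a known distribution, the *design*, that does not depend on the population.

These assumptions are in force except in Section 5.4, which allows transmission. A participant is Immune, Protected or Doomed according as $(S_i(0),S_i(1))$ is $(0,0)$, $(1,0)$ or $(1,1)$. The Naturally Infected form the set $N=\{i:S_i(0)=1\}$. We write $M=|N|\ge1$ and study
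$$\psi=\frac1M\sum_{i\in N}\{Y_i(1)-Y_i(0)\}.$$

Before randomization, the investigator declares some pairs of participants to be *neighbors*. Each participant has at most $k-1$ neighbors, where $k\ge2$. The main example is a partition into *clusters* of size $k$, whose members are all neighbors of one another. We make no assumption about how infection relates to this structure.

Let $t_i$ be the number of Naturally Infected neighbors of $i$. We call $i\in N$ *lone* if $t_i=0$, and we let $L$ be the number of lone Protected participants. In the exposure model of Codi et al., $L=0$ whenever each sufficient exposure reaches at least two members of a cluster.

### 2.1 Evaluation of estimators when infection is rare

For clusters of size $k$, let $\mathcal P_n(m,\ell)$ be the set of populations with $M\ge m$ and $L\le\ell$. The minimax error of a design $D$ is
$$R_n(D,m,\ell)=\inf_{\hat\psi}\ \sup_{\mathcal P_n(m,\ell)}\mathbb E|\hat\psi-\psi|,$$
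where the infimum is over all estimators. A *Bernoulli design* assigns participants independently to placebo with probability $p\in(0,1)$ and to vaccine with probability $q=1-p$. We call the case $p=1/2$ the *fair-coin design*.

Supplement A relates our results to earlier work, and Supplement B contains all proofs.

## 3 Bounds on effects in the Naturally Infected

### 3.1 Identification using placebo neighbors

Let $B_i$ be the observed number of neighbors of $i$ who received placebo and were infected. Under a Bernoulli design, $B_i\sim\mathrm{Bin}(t_i,p)$ independently of $Z_i$. Put $\xi_i=Z_i/q-(1-Z_i)/p$. For a weight function $w$, define
$$T_w=\sum_{i=1}^n\xi_i\,\{S_i+(1-S_i)w(B_i)\}\left(Y_i-\tfrac12\right),\qquad \hat M=\frac1p\sum_{i=1}^n(1-Z_i)S_i. \tag{1}$$

With $w\equiv1$, the ratio $T_w/\hat M$ is an inverse probability weighted version of the usual exclusion-restriction estimator. If instead $w(0)=0$, an uninfected participant with no infected placebo neighbor contributes nothing. This is what removes the dependence on $n$.

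For the fair-coin design, let $T$ be $T_w$ with the *parity weight* $w(b)=1-(-1)^b$, and set
$$\hat L=-\sum_{i=1}^n\xi_iS_i(-1)^{B_i},\qquad T_\pm=T\pm\hat L/2.$$
Let $\psi_-$ and $\psi_+$ be the values that $\psi$ would take if $Y_i(1)$ were replaced by $0$ and by $1$, respectively, for every lone Protected participant. Then
$$\psi_-\le\psi\le\psi_+,\qquad \psi_+-\psi_-=L/M.$$

**Theorem 1.** *Under a Bernoulli design, let $\bar w(t)=\mathbb E\,w\{\mathrm{Bin}(t,p)\}$. Then $\mathbb E\hat M=M$ and*
$$\mathbb E\,T_w=M\psi-\sum_{i\ \mathrm{Protected}}\{1-\bar w(t_i)\}\left\{Y_i(1)-\tfrac12\right\}. \tag{2}$$
*The weight $w(b)=1-(-q/p)^b$ has $w(0)=0$ and $\bar w(t)=1$ for every $t\ge1$. Under the fair-coin design, $\mathbb E\hat L=L$ and $\mathbb E\,T_\pm=M\psi_\pm$.*

To see why parity works, consider a participant with at least one Naturally Infected neighbor. Under fair coins, the number of those neighbors who receive placebo is odd with probability exactly one half, however many there are. The participant thus enters the analysis with a known probability even though $t_i$ is unknown.

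For example, suppose that each member of an exposed cluster of size 10 is Naturally Infected independently with probability 0.3. The rule $w(b)=I(b\ge1)$ leaves a fraction $0.85^9\approx0.23$ of the Protected unaccounted for. The parity weight leaves $0.7^9\approx0.04$.

For a binary outcome that is common in the uninfected, and a rare infection, the unadjusted trimming bounds of Codi et al. allow the Protected mean to be anywhere in $[0,1]$. Their width is then the vaccine efficacy against infection. The width $L/M$ is that efficacy multiplied by the fraction of the Protected who are lone.

### 3.2 Sharpness of the bounds

The exclusion restriction point identifies $\psi$ in the usual sense. Nevertheless, no procedure can usefully narrow $[\psi_-,\psi_+]$ when $L$ is small relative to $\sqrt n$.

**Theorem 2.** *Consider clusters of size $k$ and let $L\ge1$. Fix any potential outcomes in some of the clusters, so that they hold $M-L$ Naturally Infected participants and no lone Protected participant. Suppose that the other clusters hold $n_0\ge kL$ participants. Take any design, and any interval that covers $\psi$ with probability at least $1-\alpha$ in every population. Then the other clusters can be filled with $L$ lone Protected and $n_0-L$ Immune participants so that*
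$$P(\text{length of the interval}\ge L/M)\ \ge\ 1-2\alpha-2L/\sqrt{n_0}.$$

When a lone Protected participant is vaccinated, nobody in the cluster is infected. That participant's outcome is then hidden among those of all the other clusters without an infection.

## 4 Estimation

### 4.1 Bounds and confidence intervals

Let $\hat\psi$ and $\hat\psi_\pm$ be $T/\hat M$ and $T_\pm/\hat M$, truncated to $[-1,1]$ and set to zero if $\hat M=0$. A subscript $c$ denotes the contribution of cluster $c$ to a sum.

**Theorem 3.** *Under the fair-coin design, the following hold.*

*(a) For every $n$, every neighbor structure and every population,*
$$\mathbb E(\hat\psi_\pm-\psi_\pm)^2\le\frac{16k}M,\qquad \mathbb E|\hat\psi-\psi|\le\frac L{2M}+3\sqrt{\frac kM}.$$

*(b) In the same generality, let $\delta=8\{k/(\alpha\hat M)\}^{1/2}$. The interval $[\hat\psi_--\delta,\ \hat\psi_++\delta]\cap[-1,1]$ covers $\psi$ with probability at least $1-\alpha$. Its expected length is at most $L/M+39\{k/(\alpha M)\}^{1/2}$.*

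*(c) For clusters of fixed size, let $M\to\infty$ with $n$ arbitrary. Suppose that $M^{-1}\sum_c\mathbb E(T_{\pm,c}-\psi_\pm\hat M_c)^2$ is bounded away from zero for both signs. Put $\hat s_\pm^2=\hat M^{-2}\sum_c(T_{\pm,c}-\hat\psi_\pm\hat M_c)^2$. Then*
$$[\hat\psi_--z_{1-\alpha/2}\,\hat s_-,\ \ \hat\psi_++z_{1-\alpha/2}\,\hat s_+]$$
*has asymptotic coverage at least $1-\alpha$.*

Neither interval requires knowledge of $L$. If the declared neighbors are unrelated to exposure, most rare cases will be lone, and the intervals will be wide but valid. By Theorem 2, the leading term $L/M$ in (b) cannot be improved. The other constants in (b) are conservative, and (c) is the version intended for use.

Assumption 3 is stronger than the exclusion restriction in means used by Codi et al. Theorems 1 and 3 also hold, with the same proofs, if the outcome pairs of the Immune are independent random variables with $\mathbb E\,Y_i(1)=\mathbb E\,Y_i(0)$ for each $i$.

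### 4.2 Minimax theory

**Theorem 4.** *For clusters of size $k$, all integers $m\ge1$ and $\ell\ge0$, and all $n\ge2mk$,*
$$\inf_D R_n(D,m,\ell)\ \asymp\ \min\left\{1,\ \frac{\min(\ell,\sqrt n)}m+\sqrt{\frac km}\right\}.$$
*Here $\asymp$ denotes equality up to absolute constant factors, and the infimum is over all designs. The fair-coin design attains this order.*

Suppose that $k$ is fixed and $m^2/n\to0$, so that the usual estimator is inconsistent. Theorem 4 shows that $\psi$ can still be estimated uniformly consistently as $m\to\infty$ if and only if $\ell/m\to0$. If $\ell=O(\sqrt m)$, the error is of order $m^{-1/2}$. This is the order that would be achieved if every Naturally Infected participant were known in advance.

There is no conflict with the efficiency theory of Codi et al., which concerns independent participants and infection risks that are positive at every covariate value.

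## 5 The role of the randomization design

In that efficiency theory, the design enters only through the assignment probabilities. Here the joint distribution of the assignments matters. In this section, $D$ is a distribution on $\{0,1\}^k$ applied independently in each cluster. We study
$$R^*(D,m)=\sup_n R_n(D,m,0),$$
the error that $m$ cases guarantee in a trial of any size when no Protected participant is lone. It is nonincreasing in $m$.

### 5.1 Designs that permit consistent estimation

Let $e_i$ be the assignment that vaccinates member $i$ of a cluster and nobody else in it.

**Theorem 5.** *If $D(e_i)>0$ for all $i$, then $R^*(D,m)\le2\{m^{-1}\sum_i1/D(e_i)\}^{1/2}$. Otherwise $R^*(D,m)\ge2^{-k}/k$ for every $m$.*

Thus $R^*(D,m)\to0$ if and only if each member has some chance of being the only vaccinee in the cluster. Bernoulli designs and matched pairs satisfy this condition. Cluster randomization fails it, as does balanced blocking with $k\ge4$.

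The estimator behind Theorem 5 uses only the assignments $e_i$, so under fair coins its error bound is exponential in $k$. The parity weight reduces this factor to $\sqrt k$.

### 5.2 Blocked randomization

Let $D_r$ assign a uniformly chosen set of exactly $r$ members to placebo.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for $1\le r\le k-2$,*
$$c\,e^{-Cr^2/k}\le\lim_{m\to\infty}R^*(D_r,m)\le C\,e^{-cr^2/k}.$$
*For $k=4$ and $r=2$, the limit is at least $1/38$.*

The irreducible error is therefore small exactly when the number of placebo recipients per cluster is large compared with $\sqrt k$. For balanced blocks, it is negligible in villages but not in households.

### 5.3 Unequal allocation

Let $D^{p}$ be the Bernoulli design with placebo probability $p$.

**Theorem 7.** *Let $k\le m$ and $\beta=\frac12\min(1,p/q)$. Then $R^*(D^{p},m)\le C_p(k/m)^\beta$, where $C_p$ depends only on $p$. If $p\ge1/2$, this order is exact. If $p<1/2$, then for every $\varepsilon>0$ there are $c,C>0$, depending only on $p$ and $\varepsilon$, such that*
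$$R^*(D^{p},m)\ge c\,(k/m)^{\beta+\varepsilon}\qquad\text{whenever } C\log m\le k\le m.$$

Equal allocation is thus the largest vaccine share that preserves the exponent $1/2$ for all cluster sizes. The exponent is $1/4$ under 2:1 allocation and $1/6$ under 3:1 allocation.

The logarithmic condition on $k$ has the right order. If $k=o(\log m)$, the unbiased weight in Theorem 1 is bounded by $2(q/p)^k=m^{o(1)}$, and Lemmas S1 and S2 give error $m^{-1/2+o(1)}$.

### 5.4 Transmission within clusters

Assumption 1 suits clustering that is due to a common source. It fails if participants infect one another, and Theorem 1 then need not hold. A different design still removes the dependence on $n$.

Let $S_i(\mathbf z)$ and $Y_i(\mathbf z)$ depend arbitrarily on the assignment $\mathbf z$ of the cluster. Put $N=\{i:S_i(\mathbf 0)=1\}$ and $\psi=M^{-1}\sum_{i\in N}\{Y_i(e_i)-Y_i(\mathbf 0)\}$. Replace Assumptions 1–3 by the requirement that, for $i\notin N$, the assignments $e_i$ and $\mathbf 0$ give the same infections and outcomes throughout the cluster. Let $L$ count the $i\in N$ for whom the cluster has no infection under $e_i$. These definitions agree with the earlier ones when there is no interference.

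**Proposition 1.** *Assign each cluster independently to $\mathbf 0$ with probability $1/2$ and to each $e_i$ with probability $1/(2k)$. Then there is an estimator with $\mathbb E|\hat\psi-\psi|\le L/(2M)+2k/\sqrt M$ in every population.*

## 6 Numerical illustration

Consider households of size four. Two hundred households each contain two Protected participants, and everyone else is Immune, so that $M=400$ and $L=0$. Outcomes are binary, and half of the Immune have $Y=1$. Every Protected participant has $Y(0)=1$. In 100 of these households one Protected participant has $Y(1)=1$, and all other Protected participants have $Y(1)=0$. Thus $\psi=-3/4$.

Table 1 gives the mean and standard deviation of the linearized error $(T_w-\psi\hat M)/M$ under the fair-coin design. The entries are exact up to rounding. Enumerating the four assignments of a Protected pair and adding the Immune terms gives $\operatorname{Var}(T_w-\psi\hat M)=n-225$, $25$, $400$ and $1125$ for the four rows.

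**Table 1.** Bias and standard deviation (SD) for four weights.

| Weight $w(b)$ | Interpretation | Bias | SD, $n=4{,}000$ | SD, $n=40{,}000$ |
|---|---|---|---|---|
| $1$ | Usual exclusion-restriction estimator | 0 | 0.154 | 0.499 |
| $0$ | Protected are assigned the Immune mean | 0.250 | 0.013 | 0.013 |
| $I(b\ge1)$ | Households without infection are dropped | 0.125 | 0.050 | 0.050 |
| $1-(-1)^b$ | Parity weight | 0 | 0.084 | 0.084 |

At an attack rate of 1%, parity weighting reduces the variance about 35-fold without introducing bias. This example is favorable because it has no lone cases.

## 7 Discussion

When cases cluster, the exclusion restriction can support much more precise inference than the marginal comparison suggests. The only additional information required is who shares an environment with whom. The method needs outcomes only for infected participants and some of their neighbors, which may be useful when outcomes are expensive to measure.

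The main limitation is the lone fraction. A trial that enrolls unrelated individuals will have mostly lone cases, and Theorem 2 shows that no analysis of these data can repair this without further assumptions. The results therefore favor enrolling whole households or neighborhoods and randomizing within them by fair coins. We have not analyzed trial data, and the size of $L/M$ in practice is an empirical question that $\hat L/\hat M$ can answer.

Three theoretical questions remain. We have not determined the constant in the exponent of Theorem 6 or removed $\varepsilon$ from Theorem 7. We also do not know what the fair-coin design can achieve when participants infect one another.

# Supplemental Material

## A Relationship to existing literature

The estimand, its identification under an exclusion restriction, and its exposure interpretation are those of Codi et al. (2026). The identification parallels that of the complier average causal effect (Angrist et al., 1996).

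Several authors improve the precision of complier effects by using predictors of compliance. Joffe and Brensinger (2003) and Coussens and Spiess (2021) weight by predicted compliance, which changes the estimand when effects are heterogeneous. The closest work is that of Pashley et al. (2024). In a finite population, they drop or down-weight strata with few observed compliers and describe the resulting trade-off between bias and variance. Our results show, for the Naturally Infected, which part of that bias can be removed at a cost that does not grow with $n$, and which part cannot be removed by any method.

In other related work, de Chaisemartin (2021) derives minimax linear combinations of stratum estimates with bounded effects. Deng et al. (2021) reduce the analogous dilution in online experiments, using principal ignorability as a sufficient condition. Chen et al. (2026) give sharp sensitivity bounds for departures from that assumption. Aronow et al. (2024) construct randomization-based confidence sets for complier effects. Karwa and Airoldi (2026) study minimax designs and estimators under network interference. Following up the neighbors of observed cases is also the idea of adaptive cluster sampling (Thompson, 1990). To our knowledge, none of this work gives the bounds, rates or design characterization above.

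Our tools come from other fields.

- Alternating weights for estimating whether a class is nonempty go back to Goodman (1949) and Good and Toulmin (1956). They also appear in population recovery (Dvir et al., 2012).
- Polyanskiy et al. (2017) found the change of rate at one half in lossy population recovery; see also Polyanskiy and Wu (2019). The three-lines and duality argument in Theorem 7 is theirs, and our lower bound follows their use of analytic functions that are small on a disk tangent to the unit circle.
- The scale $e^{-r^2/k}$ is known from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). The polynomial in the proof of Theorem 6 adapts Theorem 3 of Buhrman et al. (1999), and the interpolation nodes near squares adapt Špalek (2008).
- Hiding a few observations in a large sample is the mixture method of sparse detection (Ingster, 1997).

The link between these problems and ours is Lemma S3. The total $M$ is easy to estimate, and the difficulty lies in attaching a vaccinated participant's outcome to an infection that never occurs. The lemma converts this difficulty, for any design, into a question about partially observed random sets.

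## B Proofs

### B.1 Proof of Theorem 1

Put $U_i(z)=S_i(z)\{Y_i(z)-\frac12\}$ and $V_i(z)=\{1-S_i(z)\}\{Y_i(z)-\frac12\}$. Since $\mathbb E\{w(B_i)\mid Z_i\}=\bar w(t_i)$, the $i$th term of $T_w$ has mean
$$U_i(1)-U_i(0)+\bar w(t_i)\{V_i(1)-V_i(0)\}.$$
With $\bar w$ replaced by 1, these means sum to $\sum_i\{Y_i(1)-Y_i(0)\}=M\psi$, by Assumption 3. The difference $V_i(1)-V_i(0)$ is zero for the Doomed, zero for the Immune, and $Y_i(1)-\frac12$ for the Protected. This proves (2). The identity $\mathbb E\hat M=M$ is immediate.

If $B\sim\mathrm{Bin}(t,p)$, then $\mathbb E(-q/p)^B=(q-q)^t=I(t=0)$. This gives the claim about $\bar w$. It also gives
$$\mathbb E\hat L=\sum_i\{S_i(0)-S_i(1)\}I(t_i=0)=L.$$
By (2), $\mathbb E\,T=M(\psi_-+\psi_+)/2$, and hence $\mathbb E\,T_\pm=M\psi_\pm$. ∎

### B.2 Preliminary results

**Lemma S1.** *Let $\theta\in[-1,1]$, $X\in\mathbb R$ and $\hat M\ge0$. Let $\hat\theta$ be $X/\hat M$ truncated to $[-1,1]$, with $\hat\theta=0$ if $\hat M=0$. Then*
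$$M|\hat\theta-\theta|\le|X-M\theta|+|\hat M-M|.$$

*Proof.* If $\hat M=0$, the right side is at least $M$. If $\hat M>0$ and $|X|\le\hat M$, then $M(\hat\theta-\theta)=(M-\hat M)\hat\theta+(X-M\theta)$. If $X>\hat M>0$, then $0\le M(1-\theta)\le(M-\hat M)+(X-M\theta)$. The remaining case is symmetric. ∎

**Lemma S2.** *Under a Bernoulli design, suppose that $w(0)=0$ and $\mathbb E\,w(B_i)^2\le W^2$ for all $i$, where $W\ge1$. Then*
$$\operatorname{Var}T_w\le\frac{MkW^2}{2pq},\qquad \operatorname{Var}\hat M=\frac{Mq}p.$$
*Under the fair-coin design, $\operatorname{Var}T\le4Mk$ and $\operatorname{Var}\hat L\le4Mk$.*

*Proof.* Let $X_i$ be the $i$th term of $T_w$. Since $\mathbb E\xi_i^2=1/(pq)$ and $B_i$ is independent of $Z_i$, we have $\mathbb EX_i^2\le W^2/(4pq)$.

If $i$ is Immune, then $Z_i$ enters no other term, and $X_i$ has mean zero given the other assignments. So $X_i$ is uncorrelated with all other terms. It vanishes unless $t_i\ge1$, which holds for at most $M(k-1)$ participants.

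For $i\in N$, expand $X_i$ in the orthonormal basis $\prod_{j\in C}(Z_j-q)/\sqrt{pq}$, indexed by $C\subseteq N$. Call the coefficients $x_{i,C}$. If $j\in C$ and $x_{i,C}\ne0$, then $i$ is $j$ or a neighbor of $j$. Each nonempty $C$ therefore has at most $k$ nonzero coefficients. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\sum_{i\in N}X_i=\sum_{C\ne\emptyset}\Big(\sum_{i\in N} x_{i,C}\Big)^2\le k\sum_{i\in N}\mathbb EX_i^2.$$
Adding the two parts gives the bound for $T_w$. The parity weight has $W^2=2$.

The same expansion applies to $\hat L$, whose terms vanish outside $N$ and have second moment at most 4. Finally, $p\hat M\sim\mathrm{Bin}(M,p)$. ∎

*A random population for the lower bounds.* Split the $k$ positions of a cluster into $d\ge0$ *sentinels* and $K=k-d\ge1$ *candidates*. Let $A$ be a random set of sentinel positions, let $h(A)\in[-1,1]$, and let $\sigma\in\{-1,0,1\}$. Take $u$ disjoint groups of $g$ clusters each. Generate the groups independently, as follows.

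1. Choose one of the $gK$ candidates uniformly and call it $i^*$. Independently draw $A$.
2. Make $i^*$ Protected, together with the sentinels in positions $A$ of the same cluster. Make everyone else in the group Immune.
3. Give all sentinels the outcome 0 in both arms. Give each Immune candidate an independent fair binary outcome, the same in both arms.
4. Set $Y_{i^*}(0)=1/2$, and draw $Y_{i^*}(1)\in\{0,1\}$ with mean $\{1+\sigma h(A)\}/2$.

Potential outcomes outside the groups are fixed and do not depend on $\sigma$. Let $P_\sigma$ be the resulting distribution of the observed data, and let $\mathrm{TV}$ be the total variation distance between $P_1$ and $P_{-1}$.

In cluster $c$, let $J_c$ be the set of sentinel positions assigned to placebo, and let $v_c$ be the number of vaccinated candidates. For a fixed set $J$ of sentinel positions, put
$$\Lambda(J)=\mathbb E\Big[\big(\mathbb E\{h(A)\mid A\cap J\}\big)^2\,I(A\cap J\ne\emptyset)\Big].$$

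**Lemma S3.** *For any design,*
$$\mathrm{TV}^2\le\frac{2u}K\left[\frac{\|h\|_\infty^2}g+\max_c\mathbb E\{I(v_c\ge1)\Lambda(J_c)\}\right]. \tag{S1}$$
*Suppose also that $A$ is never empty, that everyone outside the groups is Immune, and that $2u\ge m$. Put $\bar h=\mathbb E\,h(A)$ and $s=1+\mathbb E|A|$. Then*
$$R_n(D,m,0)\ge\frac1{2s}\left\{|\bar h|(1-\mathrm{TV})-\frac{d+1}{\sqrt u}\right\}. \tag{S2}$$

*Proof.* Condition on the assignments and consider one group. When $\sigma=0$, the signs $y_i=2Y_i(1)-1$ of the candidates are independent, uniform, and independent of $(i^*,A)$. Relative to this case, the data of the group have density $1+\sigma\phi$, where
$$\phi=\mathbb E_0\{h(A)y_{i^*}\mid\text{data}\}.$$
Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$, the value of $H^2$ between $\sigma=1$ and $\sigma=-1$ is at most $2\mathbb E_0\phi^2$. We split $\mathbb E_0\phi^2$ over three events.

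*A candidate is infected.* Then $i^*$ received placebo and $y_{i^*}$ is unobserved, so $\phi=0$.

*No candidate is infected, and the infected sentinels form a nonempty set $C$ in cluster $c$.* This has probability $v_cP(A\cap J_c=C)/(gK)$. Here $\phi$ is $\mathbb E\{h(A)\mid A\cap J_c=C\}$ times the average of the $v_c$ vaccinated candidates' signs. That average has second moment $1/v_c$. These events contribute $(gK)^{-1}\sum_cI(v_c\ge1)\Lambda(J_c)$ in total.

*Nobody is infected.* Call this event $O$. Here $\phi=\sum_ib_iy_i/P(O)$, where the sum is over vaccinated candidates and $b_i=\mathbb E\{h(A)I(i^*=i)I(O)\}$. We have $|b_i|\le\|h\|_\infty P(i^*=i,O)$ and $P(i^*=i,O)\le1/(gK)$. The contribution is therefore $\sum_ib_i^2/P(O)\le\|h\|_\infty^2/(gK)$.

Given the assignments, the groups are independent, and $H^2$ is subadditive over products. The design does not depend on $\sigma$, so we may average over it. The inequality $\mathrm{TV}\le H$ then gives (S1).

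For (S2), note that every generated population has $M\ge2u$ and $L=0$. Let $X=M\psi$, which is the sum of $Y_{i^*}(1)-\frac12$ over the groups. Then
$$\mathbb E_\sigma X=\sigma u\bar h/2,\quad \operatorname{Var}_\sigma X\le u/4,\quad \mathbb EM=us,\quad \operatorname{Var}M\le ud^2/4.$$
Put $\theta_\sigma=\sigma\bar h/(2s)$. Since $us(\psi-\theta_\sigma)=(us-M)\psi+X-\mathbb E_\sigma X$, we have
$$\mathbb E_\sigma|\psi-\theta_\sigma|\le\frac{d+1}{2s\sqrt u}.$$
Every estimator satisfies the two-point bound
$$\max_{\sigma=\pm1}\mathbb E_\sigma|\hat\psi-\theta_\sigma|\ge\tfrac12|\theta_1-\theta_{-1}|(1-\mathrm{TV}). \tag{S3}$$
The triangle inequality gives (S2). ∎

### B.3 Proof of Theorem 2

Apply the construction to the other clusters, with $d=0$, $h=1$, $u=L$ and $g=\lfloor n_0/(kL)\rfloor\ge n_0/(2kL)$. Make any leftover clusters Immune. By (S1),
$$\mathrm{TV}^2\le 2L/(gk)\le4L^2/n_0.$$
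Under $\sigma=1$ and $\sigma=-1$, the effect $\psi$ takes two nonrandom values that differ by $L/M$. Under $P_1$, the interval contains both with probability at least $1-2\alpha-\mathrm{TV}$. Since $P_1$ is a mixture over populations, the same holds for at least one of them. ∎

### B.4 Proof of Theorem 3

(a) By Lemma S2, the standard deviations of $T$, $T_\pm$ and $\hat M$ are at most $2\sqrt{Mk}$, $3\sqrt{Mk}$ and $\sqrt M$. By Theorem 1, $T_\pm$ is unbiased for $M\psi_\pm$, and $|\mathbb E\,T-M\psi|\le L/2$. Since $\psi,\psi_\pm\in[-1,1]$, Lemma S1 gives both claims.

(b) We always have $\hat M\le2M$, so $\delta^2\ge32k/(\alpha M)$. By (a) and Markov's inequality, each of the events $|\hat\psi_\pm-\psi_\pm|>\delta$ has probability at most $\alpha/2$. This proves coverage.

Chebyshev's inequality gives $P(\hat M<M/2)\le4/M$. The expected length is therefore at most
$$\frac LM+8\sqrt{\frac kM}+16\sqrt{\frac{2k}{\alpha M}}+\frac8M\ \le\ \frac LM+39\sqrt{\frac k{\alpha M}}.$$

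(c) Fix a sign. Put $X_c=T_{\pm,c}-\psi_\pm\hat M_c$ and $v=\sum_c\mathbb EX_c^2$, so that $v$ is of order $M$. The $X_c$ are independent and uniformly bounded, at most $M$ of them can be nonzero, and their sum has mean zero and variance at most $v$.

By the Lindeberg theorem, or by Chebyshev's inequality in the degenerate case, every subsequential limit of $v^{-1/2}\sum_cX_c$ is a centered normal distribution with variance at most 1. By (a) and boundedness,
$$\hat M^2\hat s_\pm^2=\sum_cX_c^2+O_P(\sqrt M)=v+O_P(\sqrt M).$$
Before truncation, $\hat\psi_\pm-\psi_\pm=\sum_cX_c/\hat M$, and truncation only moves the estimate toward $\psi_\pm$. Each endpoint therefore fails with probability at most $\alpha/2+o(1)$. ∎

### B.5 Proof of Theorem 4

*Upper bound.* Use the fair-coin design. By Theorem 3, the parity estimator has error at most $\ell/(2m)+3\sqrt{k/m}$. For $w\equiv1$, the statistic $T_w$ is unbiased for $M\psi$ and has $n$ independent terms bounded by 1. By Lemma S1, its error is at most $\sqrt n/m+1/\sqrt m$. The estimator 0 has error at most 1. The best of these three has the stated order.

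*Lower bound.* Fix a design. Write $R=R_n(D,m,\ell)$ and $u=\lceil m/2\rceil$.

First, place two Doomed participants in each of $u$ clusters, and make everyone else Immune. Let all potential outcomes of the Doomed be independent fair binary variables. Given the data, $2u\psi$ is a known number plus half the sum of $2u$ independent uniform signs. This sum is symmetric, and Hölder's inequality with its second and fourth moments shows that its mean absolute value is at least $\sqrt{2u/3}$. Hence $R\ge1/(5\sqrt u)$.

Next, apply Lemma S3 with $d=g=1$, with $A$ equal to the single sentinel, and with
$$h\equiv\theta=\min\left\{1,\ \tfrac14\sqrt{(k-1)/u}\right\}.$$
Then $\mathrm{TV}^2\le4u\theta^2/(k-1)\le1/4$, and (S2) gives $R\ge\theta/8-1/(2\sqrt u)$. Combining the two bounds gives
$$R\ge\theta/28\ge c\min(1,\sqrt{k/m})$$
for an absolute constant $c>0$.

Finally, let $L=\lfloor\min(\ell,m,\sqrt n/6)\rfloor$. If $L\ge1$, use the construction of Section B.3, with $u$ fixed clusters that each hold two Doomed participants. Then $n_0\ge n/2\ge kL$, $\mathrm{TV}\le1/2$ and $m\le M\le3m$. By (S3), $R\ge L/(12m)$, which also holds if $L=0$. The rounding changes $L/m$ by at most $1/m\le\min(1,\sqrt{k/m})$, so it is absorbed by the previous bound. ∎

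### B.6 Proof of Theorem 5

Suppose that all $D(e_i)$ are positive. Let $F_c$ indicate that an infection is observed in cluster $c$. Under any assignment $e_i$, we have $F_c=1$ exactly when the cluster meets $N$. Indeed, a member of $N$ other than $i$ receives placebo and is infected. If $i$ is the only member of $N$ in the cluster, then $i$ is Doomed because $L=0$.

If the cluster receives $e_i$, set
$$X_c=\frac{F_c}{D(e_i)}\Big(Y_i-\frac1{k-1}\sum_{j\ne i}Y_j\Big),\qquad \hat M_c=\frac1{(k-1)D(e_i)}\sum_{j\ne i}S_j.$$
Set both to zero under all other assignments. Their sums over clusters are unbiased for $M\psi$ and $M$. Both vanish in clusters that miss $N$, and both have second moment at most $\sum_i1/D(e_i)$. Lemma S1 gives the upper bound.

Now suppose that $D(e_i)=0$ for some $i$. Apply Lemma S3 with position $i$ as the only candidate. Let $A$ be uniform on the nonempty subsets of the other $k-1$ positions, and let $h(A)=(-1)^{|A|}$.

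Whenever the candidate is vaccinated, some sentinel is also vaccinated and so lies outside $J_c$. On the event $A\cap J_c\ne\emptyset$, adding or removing that sentinel preserves $A\cap J_c$ and reverses the sign of $h$. Hence $I(v_c\ge1)\Lambda(J_c)=0$.

We have $|\bar h|=1/(2^{k-1}-1)$ and $s\le k$. Letting $g\to\infty$ and then $u\to\infty$ in (S1) and (S2) gives $R^*(D,m)\ge|\bar h|/(2s)\ge2^{-k}/k$. ∎

### B.7 Proof of Theorem 6

*Upper bound.* Let $a=\lfloor(r-1)^2/(36k)\rfloor$. We construct a polynomial $Q$ of degree at most $r-1$ with $Q(0)=1$ and $|Q(t)|\le4^{-a}$ for $t=1,\dots,k$. If $a=0$, take $Q=1$.

Otherwise, let $\mathsf C_b$ be the Chebyshev polynomial of degree $b$. Put $b_j=\lceil\sqrt{k/j}\rceil$ for $1\le j\le a$ and $b_0=\lceil2\sqrt{k/a}\rceil$. Define
$$Q_j(t)=\mathsf C_{b_j}\Big(1-\frac{2t}j\sin^2\frac\pi{4b_j}\Big),\qquad Q_0(t)=\frac{k\{1-\mathsf C_{b_0}(1-2t/k)\}}{2b_0^2t}.$$
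Each of these polynomials equals 1 at zero. For $j\ge1$, we have $Q_j(j)=0$ and $|Q_j|\le1$ on $[0,k]$. On $[a,k]$ we have $0\le Q_0\le1/4$. So $Q=Q_0^a\prod_{j=1}^aQ_j$ has the required values. Its degree is at most
$$2\sqrt{ak}+\sum_{j=1}^a2\sqrt{k/j}\le6\sqrt{ak}\le r-1.$$

Write $1-Q(t)=\sum_{l=1}^{r-1}\gamma_l(t)_l$, where $(t)_l$ is the falling factorial. Given $Z_i$, the placebo neighbors of $i$ form a uniform subset of size $r-1+Z_i$. Therefore
$$w_i=\sum_{l=1}^{r-1}\gamma_l\,\frac{(k-1)_l}{(r-1+Z_i)_l}\,(B_i)_l$$
vanishes when $B_i=0$ and satisfies $\mathbb E(w_i\mid Z_i)=1-Q(t_i)$.

Use these weights in (1), with $p=r/k$. The proof of (2) applies, so when $L=0$ the bias of the numerator is at most $4^{-a}M/2$. The cluster contributions to the numerator and to $\hat M$ are independent, are bounded in terms of $k$ alone, and vanish in clusters that miss $N$. By Lemma S1, the limiting error is at most $4^{-a}/2\le Ce^{-cr^2/k}$.

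*Lower bound.* Put $d=k-1\ge r+1$. For a set $\mathcal X\subseteq\{1,\dots,d\}$ of at least $r+1$ nodes, define
$$\lambda_x=\prod_{x'\in\mathcal X\setminus\{x\}}\frac{x'}{x'-x},\qquad \Sigma=\sum_{x\in\mathcal X}(x+1)|\lambda_x|.$$
By Lagrange interpolation, $\sum_x\lambda_xQ(x)=Q(0)$ for every polynomial $Q$ of degree at most $r$.

Apply Lemma S3 with one candidate. Let $|A|=x$ with probability proportional to $|\lambda_x|$, let $A$ be uniform given its size, and let $h(A)=\operatorname{sign}\lambda_{|A|}$. When the candidate is vaccinated, $|J_c|=r$. For $C\subseteq J_c$ of size $b\ge1$,
$$P(A\cap J_c=C\mid|A|=x)=(x)_b(d-x)_{r-b}/(d)_r.$$
This is a polynomial in $x$ of degree $r$ that vanishes at zero. Hence $\Lambda(J_c)=0$.

Since $\sum_x\lambda_x=1$, we have $|\bar h|/s=1/\Sigma$. Letting $g\to\infty$ and then $u\to\infty$ gives $R^*(D_r,m)\ge1/(2\Sigma)$. For $k=4$ and $r=2$, the nodes $1,2,3$ have coefficients $3,-3,1$, so $\Sigma=19$.

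It remains to choose nodes in general. Now let $a=\lceil8r^2/d\rceil$. It suffices to achieve $\Sigma\le C_0^a$ for an absolute constant $C_0$. If $r\le a$, the nodes $1,\dots,r+1$ have $|\lambda_x|=\binom{r+1}x$ and give $\Sigma\le(a+2)2^{a+1}$.

If $r>a$, take the *small* nodes $1,\dots,a+2$ and the *large* nodes $x_j=\lfloor y_j\rfloor$, where $y_j=8j^2/a$ and $a<j\le r$. We have
$$a+2\le3a,\qquad 7j^2/a\le x_j\le d,\qquad |y_j-y_i|\ge\max\{16,\ 8(j-i)^2/a\}\quad(j\ne i).$$
So there are $r+2$ distinct nodes. Below we use $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$.

For a small node $x$,
$$|\lambda_x|=\binom{a+2}x\prod_{a<j\le r}(1-x/x_j)^{-1}\le2^{a+2}\exp\Big(\sum_{j>a}\frac{6a^2}{7j^2}\Big)\le2^{a+2}e^a.$$

For a large node $x_i$, each small node $x$ has $x_i-x\ge i^2/a$. The small nodes therefore contribute a factor of at most $(a+2)!\,(a/i^2)^{a+2}$ to $|\lambda_{x_i}|$. Each other large node contributes at most
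$$\frac{y_j}{|y_j-y_i|-1}\le\frac{j^2}{|j^2-i^2|}\exp\Big\{\frac a{4(j-i)^2}\Big\}.$$
The exponential factors multiply to at most $e^a$. Also,
$$\prod_{1\le j\le r,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(r!)^2}{(r-i)!\,(r+i)!}\le2,$$
and omitting the indices $j\le a$ multiplies this product by at most $i^{2a}/(a!)^2$. Using $a^a/a!\le e^a$, we obtain
$$|\lambda_{x_i}|\le2e^{2a}(a+2)^4/i^4.$$
Since $x_i+1\le9i^2$ and $\sum_ii^{-2}<\infty$, these bounds give $\Sigma\le C_0^a$. ∎

### B.8 Proof of Theorem 7

If $p\ge1/2$, the weight in Theorem 1 is bounded by 2. Lemmas S1 and S2 give the upper bound, and Theorem 4 gives the lower bound. Suppose from now on that $p<1/2$.

*Upper bound.* For $a=(a_0,\dots,a_{k-1})\in\mathbb R^k$, let $f(z)=\sum_ta_tz^t$ and $(\Phi a)_b=\sum_ta_tP\{\mathrm{Bin}(t,p)=b\}$. The generating function of $\Phi a$ is $f(q+pz)$. Thus $|f|\le\|a\|_1$ on the closed unit disk, and $|f|\le\|\Phi a\|_1$ on the circle $|z-q|=p$.

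The map $z\mapsto(1+z)/(1-z)$ sends the unit circle, the origin and that circle to points with real parts $0$, $1$ and $q/p$. Put $\delta=\sqrt{k/m}$ and $\tau=\delta^{p/q}$. Hadamard's three-lines theorem gives
$$|a_0|\le\|a\|_1^{1-p/q}\|\Phi a\|_1^{p/q}\le\tau\|a\|_1+(\tau/\delta)\|\Phi a\|_1.$$

By the Hahn–Banach theorem, the functional $(a,\Phi a)\mapsto a_0$ extends to $\mathbb R^k\times\mathbb R^k$ with the same bound. Taking $a$ to be each coordinate vector shows that there is a function $\varphi$ with $\|\varphi\|_\infty\le\tau/\delta$ and
$$|\mathbb E\,\varphi\{\mathrm{Bin}(t,p)\}-I(t=0)|\le\tau\qquad(0\le t<k).$$
The weight $w(b)=\varphi(0)-\varphi(b)$ has $w(0)=0$, $\|w\|_\infty\le2\tau/\delta$, and $|1-\bar w(t)|\le2\tau$ for $1\le t<k$. By (2) and Lemmas S1 and S2, the error is at most
$$\tau+\tau\sqrt{2/(pq)}+\sqrt{q/(pm)}\le C_p\tau=C_p(k/m)^\beta.$$

*Lower bound, step 1: a fixed polynomial.* Fix $1<\gamma'<\gamma<q/p$. Choose $p'>p$ such that $q'=1-p'$ satisfies $q'/p'>\gamma$. Let $\mathbb D'$ be the closed disk $|z-q'|\le p'$. Constants below may depend on these choices.

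For $0<\vartheta<1$, the function $(1+\vartheta z)/(1-\vartheta z)$ has positive real part on the closed unit disk. It maps $\mathbb D'$ onto a disk that is symmetric about the real axis, so its real part on $\mathbb D'$ is smallest at $z=q'-p'$. That minimum tends to $q'/p'$ as $\vartheta\to1$. Fix $\vartheta$ so that the minimum exceeds $\gamma$.

A Taylor polynomial $f$ of $\exp\{-(1+\vartheta z)/(1-\vartheta z)\}$, of sufficiently high degree $d_0$, then has real coefficients and satisfies
$$f(0)=e^{-1},\qquad |f|<1\text{ on the closed unit disk},\qquad |f|<e^{-\gamma}\text{ on }\mathbb D'.$$
By continuity, there is $\eta\in(0,1)$ such that $|f(z/\omega)|\le e^{-\gamma}$ whenever $z\in\mathbb D'$ and $|\omega-1|\le\eta$. The disk $\mathbb D'$ meets the unit circle only at 1. So there is $\varrho<1$ such that $|\omega|\le\varrho$ whenever $\omega\in\mathbb D'$ and $|\omega-1|\ge\eta$. Fix an integer $\kappa\ge2d_0$ with $\varrho^{\kappa/2}\le e^{-\gamma}$ and $\kappa(p'-p)^2\ge\gamma$.

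*Step 2: the random set.* For an integer $j$ to be chosen, put $d=\kappa j$ and write $f(z)^j=\sum_ta_tz^t$. Then $|a_t|\le1$ by Cauchy's estimate, and $a_t=0$ for $t>d/2$.

Let $|A|$ be uniform on $\{1,\dots,d\}$, let $A$ be uniform given its size, and put $h(A)=a_{|A|}$. Since $1\in\mathbb D'$, for all sufficiently large $j$ we have
$$|\bar h|=\frac{|f(1)^j-e^{-j}|}d\ge\frac{e^{-j}}{2d}. \tag{S4}$$

*Step 3: information in the sentinels.* For $0\le b\le r\le d$, define
$$\mu_r(b)=\sum_{t=0}^da_t\frac{\binom tb\binom{d-t}{r-b}}{\binom dr},\qquad \Delta_r=\sum_{b=0}^r|\mu_r(b)|.$$
Let $|J|=r$ and $1\le b\le r$. Then $\mathbb E\{h(A)I(|A\cap J|=b)\}=\mu_r(b)/d$. The identity $\sum_t\binom tb\binom{d-t}{r-b}=\binom{d+1}{r+1}$ gives
$$P(|A\cap J|=b)=\frac{d+1}{d(r+1)}\ge\frac1d.$$
By symmetry, $\mathbb E\{h(A)\mid A\cap J\}$ depends only on $|A\cap J|$. It follows that $\Lambda(J)\le\min(1,\Delta_r^2)$.

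Deleting a uniformly chosen element of $J$ maps $\mu_r$ to $\mu_{r-1}$ through a Markov kernel. Hence $\Delta_r$ is nondecreasing in $r$.

For complex $x,y$ of modulus one, put $z=q'+p'x$ and $\omega=q'+p'y$. Then
$$\sum_{r,b}P\{\mathrm{Bin}(d,p')=r\}\,\mu_r(b)\,x^by^{r-b}=\sum_ta_tz^t\omega^{d-t}=\omega^df(z/\omega)^j.$$
If $|\omega-1|\le\eta$, the last expression has modulus at most $e^{-\gamma j}$. Otherwise, the middle expression has modulus at most $(d+1)\varrho^{d/2}\le(d+1)e^{-\gamma j}$. Every coefficient on the left is therefore at most $(d+1)e^{-\gamma j}$ in absolute value.

The mode $r_0=\lfloor(d+1)p'\rfloor$ of $\mathrm{Bin}(d,p')$ has probability at least $1/(d+1)$, so $\Delta_{r_0}\le(d+1)^3e^{-\gamma j}$. Under the actual design, $|J_c|\sim\mathrm{Bin}(d,p)$. Hoeffding's inequality gives $P(|J_c|>r_0)\le e^{-2d(p'-p)^2}\le e^{-2\gamma j}$. Consequently,
$$\mathbb E\,\Lambda(J_c)\le2(d+1)^6e^{-2\gamma j}. \tag{S5}$$

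*Step 4: choice of parameters.* Fix $j_0\ge1$ such that, for all $j\ge j_0$, inequality (S4) holds and $8(\kappa j+1)^6e^{-2(\gamma-\gamma')j}\le1/5$. Let $j$ be the least integer with $j\ge j_0$ and $e^{2\gamma'j}\ge m/k$. Since $m\ge k$,
$$e^{\gamma'j}\le e^{\gamma'j_0}\sqrt{m/k}. \tag{S6}$$

Suppose that $k\ge C\log m$ with $C$ large. Then (S6) gives $d\le k/2$, so $K\ge k/2$. Since $\gamma'>1$, it also gives $8d(d+1)e^j\le C_1\sqrt{m/k}$ for a constant $C_1$. As $k\ge C\log2$, we may take $C$ large enough that $8d(d+1)e^j\le\sqrt m$.

Apply Lemma S3 with $u=m$ and $g$ sufficiently large. By (S1) and (S5), $\mathrm{TV}\le1/2$. By (S2) and (S4),
$$R^*(D^p,m)\ge\frac1{2(d+1)}\left(\frac{e^{-j}}{4d}-\frac{d+1}{\sqrt m}\right)\ge\frac{e^{-j}}{16d(d+1)}.$$
For any $\varepsilon'>0$, this is at least a constant times $e^{-(1+\varepsilon')j}$. By (S6), it is then at least a constant times $(k/m)^{(1+\varepsilon')/(2\gamma')}$. Taking $\gamma'$ close to $q/p$ and $\varepsilon'$ small makes the exponent at most $\beta+\varepsilon$. ∎

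### B.9 Proof of Proposition 1

Let $\mathbf Z_c$ be the assignment of cluster $c$, and let $F_c$ indicate that an infection is observed there. With sums over the members of the cluster, set
$$X_c=F_c\sum_i\left(Y_i-\tfrac12\right)\{2kI(\mathbf Z_c=e_i)-2I(\mathbf Z_c=\mathbf 0)\},\qquad \hat M_c=2I(\mathbf Z_c=\mathbf 0)\sum_iS_i.$$
Both vanish in clusters that miss $N$.

In any other cluster, the term of $X_c$ for $i\notin N$ has mean zero. The term for $i\in N$ has mean $Y_i(e_i)-Y_i(\mathbf 0)$, unless $i$ is counted in $L$, in which case it has mean $\frac12-Y_i(\mathbf 0)$. Thus $|\mathbb E\sum_cX_c-M\psi|\le L/2$.

Since $|X_c|\le k$, the variance of $\sum_cX_c$ is at most $Mk^2$. The sum $\sum_c\hat M_c$ has mean $M$ and variance at most $Mk$. Lemma S1 completes the proof. ∎
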